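# A Sharp Width Threshold for RMSProp and AdamNC on Two-Layer Interpolating Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how wide a two-layer network must be for RMSProp and AdamNC to learn an adversarial NTK-separable stream under the logistic loss. The activation is smooth with $\sigma'(0)\neq0$, and the output weights are fixed signs, balanced unless $\sigma(0)=0$. Let $\gamma$ be a sufficiently small margin, $\epsilon$ the damping constant, $\beta_1\le\beta_2$ the decay rates, and $T$ the horizon. Among widths of order at least $\gamma^{-4}\log^2T$, the threshold is

$$m^*=\frac{1}{\epsilon^2\gamma^2}\min\Big\{1,\frac{1-\beta_2}{(1-\beta_1)\gamma}\Big\},$$

up to factors that depend only on the activation. Below it, a single stream forces linear regret for every constant learning rate. Five input dimensions suffice at zero initialization, and every initialization is covered in higher dimension. Above it, a suitable learning rate gives logarithmic regret. The scalar versions of both algorithms achieve polylogarithmic regret at width $\mathcal O(\gamma^{-4}\log^2(T/\epsilon))$.

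## 1 Introduction

RMSProp (Tieleman & Hinton, 2012) and Adam (Kingma & Ba, 2015) divide each coordinate of the update by $\epsilon+\sqrt v$, where $v$ is a moving average of squared gradients. With constant decay rates, they can have linear regret on online linear problems (Reddi et al., 2018; Heilman & Mohanty, 2026). In those examples, the losses disagree about the best parameter.

The paper *Regret Analysis of RMSProp and AdamNC for Training Deep Interpolating Neural Networks* (Anonymous), called [RA] below, proposes that interpolation and width remove this obstruction. When the neural tangent kernel (NTK) separates the data, it states polylogarithmic regret at a width that is polylogarithmic in $T/\epsilon$. Gradient descent is known to succeed at polylogarithmic width (Ji & Telgarsky, 2020; Taheri & Thrampoulidis, 2024).

We ask how small the width in such a guarantee can be at a given margin. We use the standard NTK scaling, because in the scaling of [RA] the margin shrinks with the width (Remark 1).

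**Our contributions.** For the networks described in the abstract, we prove the following.

- If $\beta_1\le\beta_2$, the margin is small and $m\le cm^*$, one separable stream makes the network output exactly zero in a positive fraction of the rounds. The same stream works for every constant learning rate (Theorem 1).
- If $m\ge7000m^*$ and $m\ge8100\gamma^{-4}\log^2T$, a tuned learning rate gives logarithmic regret (Theorem 2). The threshold is therefore sharp jointly in $\epsilon,\gamma,\beta_1$ and $\beta_2$. It scales as $\gamma^{-3}$ when $1-\beta_2\le(1-\beta_1)\gamma$.
- For scalar preconditioning with $\beta_1\le\beta_2$, width $\mathcal O(\gamma^{-4}\log^2(T/\epsilon))$ suffices (Theorem 4). At fixed small margin and decay rates, with $T$ polynomial in $1/\epsilon$, coordinate-wise scaling thus needs exponentially more width.

We also find the critical damping for online logistic regression (Corollary 1). At a margin depending on $\beta_2$, the failure extends to deep networks with a structured initialization (Theorem 3).

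**Related works.** Section A compares these results with earlier ones and credits the ideas we use.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_A^2=\langle x,Ax\rangle$, and $e_i$ for the coordinate vectors. Squares, roots and quotients of vectors are entry-wise. We set $N_1=1/(1-\beta_1)$, $N_2=1/(1-\beta_2)$, $b=N_1-1$ and $0^0=1$.

## 2 Preliminary

In round $t$, the learner receives $(x_t,y_t)\in\mathbb R^d\times\{\pm1\}$ and pays $F_t(w_t)$. Here $F_t(w)=f(y_t\Phi(w,x_t))$ and $f(q)=\log(1+e^{-q})$. The regret is

$$R(T)=\sum_{t=1}^TF_t(w_t)-\inf_w\sum_{t=1}^TF_t(w).$$

Our main model is that of Taheri & Thrampoulidis (2024):

$$\Phi(w,x)=\frac1{\sqrt m}\sum_{j=1}^ma_j\,\sigma\big((Wx)_j\big),\qquad w=W\in\mathbb R^{m\times d},\quad a\in\{\pm1\}^m\text{ fixed}.\tag{1}$$

As a parameter vector, $w$ carries the Frobenius norm.

**Assumption 1.** *The activation is twice differentiable, $|\sigma'|,|\sigma''|\le1$, $\sigma_0:=|\sigma'(0)|>0$, and $\sigma(0)\sum_ja_j=0$.*

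This covers tanh, and also Softplus and Sigmoid with balanced signs.

**Definition 1.** *A stream is $\gamma$-separable if there is a unit vector $w^*$ such that, for all $t$,*

$$\|x_t\|\le1,\qquad|\Phi(w_1,x_t)|\le1,\qquad y_t\langle\nabla\Phi(w_1,x_t),w^*\rangle\ge\gamma.$$

The upper bounds use only the following properties of the model, for a given $\Lambda\ge1$.

**Assumption 2.** *Whenever $\|w-w_1\|\le18\Lambda/\gamma$, the model is twice differentiable and, for all $t$,*

$$\|\nabla\Phi(w,x_t)\|\le1,\qquad\|\nabla\Phi(w,x_t)\|_\infty\le B,\qquad\|\nabla^2\Phi(w,x_t)\|\le\frac{\gamma^2}{90\Lambda}.$$

These conditions force $\gamma\le1$. For (1), the gradient in row $j$ is $a_j\sigma'((Wx)_j)x/\sqrt m$. The Hessian is block diagonal with norm at most $1/\sqrt m$. Hence Assumption 1 implies Assumption 2 with $B=1/\sqrt m$ once $m\ge8100\Lambda^2/\gamma^4$.

## 3 Regret Bounds for RMSProp and AdamNC

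**Algorithm 1 (AdamNC).** Given $w_1$, $\eta,\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$, set $\mathbf m_0=\mathbf v_0=0$. With the negative gradient $g_t=-\nabla F_t(w_t)$, update

$$\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)g_t,\qquad\mathbf v_t=\beta_2\mathbf v_{t-1}+(1-\beta_2)g_t^2,\qquad w_{t+1}=w_t+\frac{\eta\,\mathbf m_t}{\epsilon+\sqrt{\mathbf v_t}}.$$

This is the unprojected algorithm of [RA]. RMSProp is the case $\beta_1=0$. Define

$$\chi=\min\Big\{1,\frac{1-\beta_2}{(1-\beta_1)\gamma}\Big\},\qquad m^*=\frac{\chi}{\epsilon^2\gamma^2}.$$

### 3.1 The width threshold

**Theorem 1 (Below the threshold).** *Let $\Phi$ be as in (1) and let Assumption 1 hold. There is $c>0$, depending only on $\sigma_0$, with the following property. Let $\beta_1\le\beta_2$, $0<\gamma\le c$ and $m\le cm^*$. Let $W_1$ be any initialization, of rank $k$, and suppose that*

$$d\ge5+\frac{5k}{\gamma}\Big(1+\frac1{\epsilon\sqrt m}\Big).$$

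*For every label sequence, there is an infinite $\gamma$-separable stream with these labels such that, for all $\eta>0$ and $T\ge1$, we have $\Phi(w_t,x_t)=0$ in at least $\nu T$ of the first $T$ rounds. Here $\nu=c/(N_2\log(N_2/\gamma))$. Moreover,*

$$R(T)\ge T\big(\nu\log2-e^{-\gamma^2\sqrt m/2}\big).$$

*In particular, $R(T)\ge\nu T\log2-1$ if $m\ge4\gamma^{-4}\log^2T$.*

**Theorem 2 (Above the threshold).** *Let $T\ge3$, let the stream be $\gamma$-separable, and let Assumption 2 hold with $\Lambda=\log T$ and $B^{-2}\ge7000m^*$. For any $\beta_1,\beta_2\in[0,1)$, the learning rate $\eta=(1-\beta_1)\epsilon\log T$ gives*

$$R(T)\le\sum_{t=1}^TF_t(w_t)\le\frac{20\log T}{(1-\beta_1)\gamma^2},\qquad\#\{t\le T:y_t\Phi(w_t,x_t)\le0\}\le\frac{39}{(1-\beta_1)\gamma^2}.$$

*For (1) under Assumption 1, it suffices that $m\ge\max\{7000m^*,\,8100\gamma^{-4}\log^2T\}$.*

The second width requirement does not involve $\epsilon$. For small $\epsilon$, the transition at $m^*$ therefore lies inside the range covered by the two theorems.

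Now take $m=1$ and $\sigma(q)=q$. Assumption 2 holds with $B=1$, and the infimum in $R(T)$ is zero. The two theorems give the following.

**Corollary 1 (Online logistic regression).** *Let $\Phi(w,x)=\langle w,x\rangle$, $w_1=0$, $d\ge5$ and $\beta_1\le\beta_2$. There is a universal $c>0$ such that the following holds for $\gamma\le c$.*

*(a) If $\epsilon\le c\sqrt\chi/\gamma$, some $\gamma$-separable stream gives linear regret for every $\eta$.*

*(b) If $\epsilon\ge84\sqrt\chi/\gamma$, the conclusion of Theorem 2 holds on every $\gamma$-separable stream.*

The constant $c$ from our proof is very small. A special case gives more practical numbers, and is proved in Section E.

**Example 1.** *Consider RMSProp on (1) with $\sigma=\tanh$, $W_1=0$ and $d=5$. If $m\le(1-\beta_2)/(128\epsilon)^2$, a $\frac1{32}$-separable stream gives output zero in a positive fraction of the rounds, for every $\eta$. With $\beta_2=0.999$ and $\epsilon=10^{-8}$, this covers all $m\le6\cdot10^8$.*

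**Remark 1.** Theorem 1 does not contradict Theorem 1 of [RA]. In the notation of that paper, its Lemma 1 gives $\|\nabla\Phi\|\le R_2/m$, so the margin is at most $R_2/m$. For the logistic loss, its detailed Theorem 5 requires in particular $m\ge16D_{\ell_2}R_2$, where $D_{\ell_2}$ bounds the distance to the comparator. The output then changes by at most $1/16$ between the initialization and the comparator. Since $|f'|\le f$, that theorem applies only when the initial network's loss is already within a factor $e^{1/16}$ of the comparator's.

### 3.2 Extension to deep networks

Consider a model $\Phi((W,\xi),x)=\Psi(\xi,Wx)$ with $\Psi$ differentiable, where both $W$ and $\xi$ are trained. Suppose that

$$W_1=0,\qquad\Psi(\xi,0)=0\ \text{ for all }\xi,\qquad\nabla_h\Psi(\xi_1,h)\big|_{h=0}\in\{\pm\sigma_0/\sqrt m\}^m\tag{2}$$

for some $\sigma_0>0$. An example with $\sigma_0=1$ is a bias-free tanh network of any depth, initialized with a zero first layer, identity hidden matrices and output weights $\pm1/\sqrt m$.

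**Theorem 3.** *Let (2) hold, $\beta_1\le\beta_2$ and $m\le(1-\beta_2)\sigma_0^2/(1600\epsilon)^2$. In some dimension $d=\mathcal O(N_2\log(eN_2))$, there is a $\gamma$-separable stream with $\gamma=\Omega(\sigma_0/\sqrt d)$ on which $\Phi(w_t,x_t)=0$ for all $t$ and all $\eta>0$. The cumulative loss is exactly $T\log2$. The implied constants are universal.*

Theorem 2 is proved in Section B and Theorem 3 in Section E.

## 4 Technical Lemmas

The proofs of these lemmas are in Section C. The first one takes the place of convexity.

**Lemma 1.** *Let the stream be $\gamma$-separable and let Assumption 2 hold. Put $D=6\Lambda/\gamma$ and $\bar w=w_1+Dw^*$. If $\|w-\bar w\|\le2D$ and $p=|f'(y_t\Phi(w,x_t))|$, then*

$$\langle w-\bar w,-\nabla F_t(w)\rangle\le e^{-\Lambda}-F_t(w)-3\Lambda p.$$

Both sides of the threshold rest on one identity.

**Lemma 2.** *Let $\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)z_t$ and $\theta_{t+1}=\theta_t+\Delta_t$. Then $E_t=\|\theta_t\|^2+2b\langle\theta_t,\mathbf m_{t-1}\rangle$ satisfies*

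$$E_{t+1}-E_t=2\langle\theta_t,z_t\rangle-2\langle\theta_t,\mathbf m_t-\Delta_t\rangle+\|\Delta_t\|^2+2b\langle\Delta_t,\mathbf m_t\rangle.$$

The second term on the right is the distortion caused by the preconditioner. Bounding it round by round would require width of order $(\epsilon\gamma)^{-2}$. The next lemma gains the factor $\chi$.

**Lemma 3.** *Let $\mathbf m_s,\mathbf v_s$ be as in Algorithm 1. Put $A_s=\mathrm{Diag}(\sqrt{\mathbf v_s})/\epsilon$, $\Delta_s=(I+A_s)^{-1}\mathbf m_s$ and $\theta_{s+1}=\theta_s+\Delta_s$. Let $\rho\ge1$, and suppose that for all $s\le t$,*

$$\|g_s\|\le p_s\le1,\qquad\|g_s\|_\infty\le Bp_s,\qquad\|\theta_s\|\le2\rho.$$

*With $S_t=\sum_{s\le t}p_s$ and $\alpha=\frac B\epsilon\min\{1,\sqrt{2(1-\beta_2)\rho}\}$,*

$$-2\sum_{s\le t}\langle\theta_s,A_s\Delta_s\rangle\le8\alpha\rho S_t+\sum_{s\le t}\|\Delta_s\|_{A_s}^2.$$

## 5 Proof of Theorem 1

The hard inputs will lie in the kernel of the current weight matrix. On such inputs, the gradient does not depend on $\eta$, and all neurons move alike up to sign. This reduces training to a small system.

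**A four-dimensional system.** Fix $\beta_1\le\beta_2$, $\lambda>0$ and $0<\mu\le10^{-10}$. Put

$$Z=400,\qquad K=\lceil N_2\log(Z^2N_2/\mu)\rceil,\qquad\text{so that }\ \beta_1^K\le\beta_2^K\le\frac{\mu}{Z^2N_2}.$$

For inputs $z_t\in\mathbb R^4$, let $\mathbf m_t,\mathbf v_t$ be the moving averages of Algorithm 1 with $z_t$ in place of $g_t$. Starting from $\theta_1=0$, let

$$\theta_{t+1,i}=\theta_{t,i}+\psi_i(\mathbf v_{t,i})\,\mathbf m_{t,i}.$$

The $\psi_i$ are any fixed functions satisfying

$$\frac1{1+\lambda\sqrt v}\le\psi_i(v)\le\frac{1+\mu}{1+\lambda\sqrt v}\qquad(0\le v\le Z^2).\tag{3}$$

**Proposition 1.** *Suppose that*

$$\lambda^2\min\{1,N_1/(N_2\mu)\}\ge2\cdot10^{16}\mu^2.\tag{4}$$

*Then there is an infinite input sequence such that:*

*(i) $\|z_t\|\le Z$ and $\langle\theta_t,z_t\rangle=0$ for all $t$;*

*(ii) $z_1=Ze_4$, and every later nonzero input has $z_{t,1}+z_{t,2}+z_{t,3}\ge\mu$;*

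*(iii) no more than $K$ consecutive inputs vanish.*

*If also $\lambda\sqrt{1-\beta_2}\ge1000\mu$, then $z_t\ne0$ exactly when $t\equiv1\pmod{K+1}$.*

**Proof of Theorem 1.** Set

$$\mu=\frac{12Z\gamma}{\sigma_0},\qquad\lambda=\frac{\sigma_0}{4Z\epsilon\sqrt m},\qquad\tau=\frac\mu{1+\lambda Z}.$$

Since $\mu\ge\gamma$, the left side of (4) is at least $\lambda^2\chi\gamma/\mu=\sigma_0^2\gamma^3m^*/(16Z^2m\mu)$. So $\mu\le10^{-10}$ and (4) both hold if $c$ is small enough in terms of $\sigma_0$.

*Kernel vectors.* Let $d_0=1+k+\lfloor k/\tau\rfloor$. The hypothesis on $d$ gives $d\ge5d_0$, so we can fix five disjoint blocks of $d_0$ input coordinates.

Within block $i$, let $\Pi$ be the orthogonal projection onto the vectors annihilated by $W_1$. Its trace is at least $d_0-k$. Hence some coordinate $r_i$ has $\Pi_{r_ir_i}\ge1-k/d_0$. The vector $u_i=\Pi e_{r_i}/\Pi_{r_ir_i}$ is supported on block $i$ and satisfies

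$$W_1u_i=0,\qquad u_{i,r_i}=1,\qquad\|u_i\|^2=1/\Pi_{r_ir_i}\le1+\tau.$$

Therefore $\psi_i(v)=\sum_ru_{i,r}^2/(1+\lambda|u_{i,r}|\sqrt v)$ satisfies (3).

*The stream.* Take $(z_t)$ from Proposition 1 for these functions, and define

$$y_tx_t=\frac1{2Z}\sum_{i=1}^4z_{t,i}u_i\quad\text{if }z_t\ne0,\qquad\qquad y_tx_t=\frac{u_5}2\quad\text{if }z_t=0.$$

This stream depends on neither $\eta$ nor $T$. It has $\|x_t\|\le1$, $W_1x_t=0$ and $\Phi(w_1,x_t)=0$.

Let $\bar u=\frac13(e_{r_1}+e_{r_2}+e_{r_3}+\frac\mu{2Z}e_{r_4}+e_{r_5})$, so that $\|\bar u\|\le1$. By (i) and (ii), $y_t\langle\bar u,x_t\rangle\ge\mu/(12Z)=\gamma/\sigma_0$ in every round. Put $\tilde a=\mathrm{sign}(\sigma'(0))\,a$. The stream is then $\gamma$-separable with $w^*=\tilde a\bar u^\top/(\sqrt m\|\bar u\|)$.

*The trajectory.* We claim that, for every neuron $j$ and every coordinate $r$ in a block $i\le4$,

$$(g_t)_{jr}=\epsilon\lambda\,\tilde a_j\,u_{i,r}\,z_{t,i}.\tag{5}$$

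Suppose (5) holds before round $t$. The update of $W_{jr}$ in a round $s<t$ is then

$$\frac{\eta\lambda\,\tilde a_j\,u_{i,r}\,\mathbf m_{s,i}}{1+\lambda|u_{i,r}|\sqrt{\mathbf v_{s,i}}},$$

where the moments are those of the four-dimensional system. Multiplying by $u_{i,r}$ and summing gives $W_tu_i=\eta\lambda\theta_{t,i}\tilde a$.

If $z_t\ne0$, it follows that $y_tW_tx_t=\frac{\eta\lambda}{2Z}\langle\theta_t,z_t\rangle\tilde a=0$. The output is zero, and $f'(0)=-1/2$ gives (5). If $z_t=0$, then $x_t$ vanishes on the first four blocks, so both sides of (5) are zero. This proves the claim.

*The regret.* By (ii) and (iii), the output is zero in at least $T/(K+1)$ of the first $T$ rounds. This is at least $\nu T$ for small $c$. Finally, the Hessian bound $1/\sqrt m$ gives $y_t\Phi(w_1+\gamma\sqrt m\,w^*,x_t)\ge\gamma^2\sqrt m/2$. This comparator pays at most $e^{-\gamma^2\sqrt m/2}$ per round. ∎

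**Construction of the inputs.** Put $\delta(\ell)=\lambda\sqrt{1-\beta_2^\ell}$. Let $n\in\{1,2,4,\dots\}$ be the smallest power of two with $\delta(n)\ge1000\mu$.

To see that $n$ exists, use $1-\beta_2^\ell\ge\frac12\min\{1,\ell/N_2\}$. By (4), the power of two in $[10^{-10}N_1/\mu,\ 2\cdot10^{-10}N_1/\mu)$ qualifies. Together with $\delta(2\ell)\le\sqrt2\,\delta(\ell)$, this gives

$$\mu(1+n/N_1)\le10^{-9},\qquad\text{and}\qquad\delta(n)\le1500\mu\ \text{ if }n\ge2.\tag{6}$$

The sequence opens with $Ze_4$ followed by $K$ zeros. The rest is divided into phases. A *phase of length $\ell$* consists of $\ell$ active rounds followed by $K$ zeros. For each power of two $\ell<n$, in increasing order, we play $10^6\lceil\ell/N_1\rceil$ phases of length $\ell$. All later phases have length $n$.

For $1\le s\le\ell+K$, define the responses to a unit input by

$$M_s=(1-\beta_1)\sum_{r=1}^{\min\{s,\ell\}}\beta_1^{s-r},\qquad V_s=(1-\beta_2)\sum_{r=1}^{\min\{s,\ell\}}\beta_2^{s-r},\qquad P_s=\lambda\sqrt{V_s},\qquad\phi_\ell=\sum_{s=1}^{\ell+K}\frac{M_s}{1+P_s}.$$

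The *scale* of a phase is $\omega=\phi_1$ if $n=1$, and $\omega=\ell$ if $n\ge2$.

At the start of a phase, choose one smallest weight among the first three coordinates. Call it *raised*, together with every other of these three whose weight is at most $-5\omega$. In each active round, raised coordinates receive input $2+\mu$, and the others among the first three receive $-1$. The fourth coordinate cancels their output:

$$o_t=\sum_{i=1}^3\theta_{t,i}z_{t,i},\qquad z_{t,4}=-\frac{o_t}{\theta_{t,4}}.$$

**Lemmas for one phase.** The first three weights stay bounded, because the preconditioner damps the input $2+\mu$ more than the input $-1$. The fourth weight grows enough to permit longer phases. The proofs are in Section D.

**Lemma 4.** *Throughout every phase, $|\theta_{t,i}|\le7\omega$ for $i\le3$, and hence $|o_t|\le50\omega$. If $n=1$, then also $o_t\le0$.*

**Lemma 5.** *Let $n\ge2$. Suppose that a phase of length $\ell$ starts at $\theta$ with $\|\theta\|\ge100\ell$, and that all earlier inputs have norm at most $Z$. Then $z_{t,4}$ is well defined and $|z_{t,4}|\le1$ throughout the phase. The phase ends at a point $\theta'$ with*

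$$\|\theta'\|^2\ge\min\Big\{(200\ell)^2,\ \|\theta\|^2+\frac{\ell\min\{\ell,N_1\}}{24}\Big\}.$$

**Proof of Proposition 1.** It suffices to show that $z_{t,4}$ is well defined and $|z_{t,4}|\le50$ after the opening. All other claims then hold by construction. After the opening, the fourth weight is at least $\sum_sZM_s/(1+ZP_s)$, computed with $\ell=1$.

**Case $n=1$.** This lower bound is at least $\phi_1=\omega$. As long as the fourth weight is at least $\omega$, Lemma 4 gives $0\le z_{t,4}\le50$. Nonnegative inputs never decrease that weight, so the claim follows by induction.

**Case $n\ge2$.** For $\ell=1$ we have $\sum_sM_s=1-\beta_1^{K+1}\ge1/2$. By (6), the opening therefore ends with $\|\theta\|\ge100$.

Suppose the first phase of length $\ell$ starts with $\|\theta\|\ge100\ell$. By Lemma 5, so does every later phase of this length. After $10^6\lceil\ell/N_1\rceil$ of them,

$$\|\theta\|^2\ge\min\{(200\ell)^2,\ 10^4\ell^2+10^6\ell^2/24\}=(200\ell)^2.$$

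This is the starting condition for length $2\ell$. Hence Lemma 5 applies to every phase. ∎

## 6 Regret Bounds for RMSProp-Norm and AdamNC-Norm

The scalar versions, also studied in [RA], replace $\mathbf v_t$ by $v_t=\beta_2v_{t-1}+(1-\beta_2)\|g_t\|^2$. Their width requirement is only logarithmic in $1/\epsilon$, up to a square.

**Theorem 4.** *Let $\beta_1\le\beta_2$, $0<\epsilon\le1$ and $\Lambda=\log(3T/\epsilon)$. Let the stream be $\gamma$-separable and let Assumption 2 hold with any $B$. The scalar version with $\eta=\sqrt{(1-\beta_1)(1-\beta_2)}$ satisfies*

$$R(T)\le\sum_{t=1}^TF_t(w_t)\le\frac{38\Lambda^2}{(1-\beta_1)\eta\gamma^2}.$$

*For (1) under Assumption 1, it suffices that $m\ge8100\gamma^{-4}\log^2(3T/\epsilon)$.*

The proof is in Section F.

## 7 Conclusion

For two-layer networks with small margin and $\beta_1\le\beta_2$, interpolation protects RMSProp and AdamNC against adversarial streams only once the width is of order $m^*$. Beyond the width needed for linearization, this condition is also sufficient. The scalar versions do not need it, so the cost comes from coordinate-wise scaling.

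**Limitations.** The lower bounds concern constant learning rates without bias correction. Their streams depend on the initialization, the width, $\epsilon$ and the decay rates. We prove no lower bound for i.i.d. samples. For deep networks, Theorem 3 requires (2), and we do not determine the threshold under Gaussian hidden layers.

## A Related Works

### A.1 Counterexamples for adaptive methods

Reddi et al. (2018) found the mechanism on which our lower bound builds: large gradients are damped more than small ones. Heilman & Mohanty (2026) proved linear regret for all decay rates and all $\epsilon\ge0$, using periodic linear losses on an interval and vanishing step sizes. We take the pattern $(2+\mu,-1,-1)$ from these works. Their problems do not interpolate, and they do not give a matching threshold.

Zhang et al. (2022) prove convergence results when $\beta_2$ is chosen after a finite-sum problem. Their divergence example has components that are unbounded below. Karimireddy et al. (2019) give related failures of sign descent, which Example 1 resembles.

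### A.2 Adam on separable data and wide networks

Baek et al. (2025) and Fan & Szepesvári (2026) study Adam's implicit bias on a fixed separable dataset. Conditions linking $1-\beta_2$ to $\epsilon^2$ appear in Zaheer et al. (2018). That $\epsilon$ competes with the shrinking gradient entries of a wide network is also known (Yang & Littwin, 2023; Everett et al., 2024).

Apart from [RA], the closest positive result is due to Gao (2026). It proves convergence of Adam for two-layer least squares with full batches or random minibatches. It assumes that $\epsilon\sqrt m$ is sufficiently large and, for minibatches, that $\beta_2$ is close to one. We know of no earlier matching lower bound on the width in terms of $\epsilon$, or of an earlier appearance of the factor $\chi$.

Our upper bounds use the perceptron argument of Novikoff (1962) and the comparator induction of Ji & Telgarsky (2020), Taheri & Thrampoulidis (2024) and [RA]. Using extra comparator margin to absorb a large step follows Wu et al. (2024). The shifted iterate behind Lemma 2 is standard for momentum (Ghadimi et al., 2015). Summation by parts with changing metrics is as in Duchi et al. (2011).

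## B Proof of Theorem 2

Take $D$ and $\bar w$ from Lemma 1. Put

$$h=\frac\eta\epsilon=\frac\Lambda{N_1},\qquad\theta_t=\frac{w_t-\bar w}h,\qquad\rho=\frac Dh=\frac{6N_1}\gamma,\qquad p_t=|f'(y_t\Phi(w_t,x_t))|.$$

Then $\theta_t$ follows the recursion of Lemma 3, and $\mathbf m_t-\Delta_t=A_t\Delta_t$. The width condition gives

$$\alpha^2\le\frac{12B^2\chi}{\epsilon^2}=12B^2m^*\gamma^2\le\Big(\frac\gamma{24}\Big)^2,\qquad\text{so}\qquad8\alpha\rho\le2N_1.$$

We prove $\|\theta_t\|\le2\rho$ by induction, starting from $\|\theta_1\|=\rho$. Suppose this holds up to some $t\le T$. For $s\le t$, Lemma 1 gives

$$\langle\theta_s,g_s\rangle\le\frac{N_1}\Lambda\Big(\frac1T-F_s(w_s)\Big)-3N_1p_s.$$

We also have $\|\mathbf m_s\|\le1$ and $\sum_{s\le t}\|\mathbf m_s\|\le S_t$. Therefore

$$\sum_{s\le t}\big(\|\Delta_s\|^2+\|\Delta_s\|^2_{A_s}+2b\langle\Delta_s,\mathbf m_s\rangle\big)=(1+2b)\sum_{s\le t}\langle\Delta_s,\mathbf m_s\rangle\le2N_1S_t.$$

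Sum Lemma 2 with $z_s=g_s$, and apply Lemma 3. Since $E_1=\rho^2$ and $E_{t+1}\ge\|\theta_{t+1}+b\mathbf m_t\|^2-N_1^2$, we obtain

$$\|\theta_{t+1}+b\mathbf m_t\|^2+\frac{2N_1}\Lambda\sum_{s\le t}F_s(w_s)+2N_1S_t\le\rho^2+N_1^2+\frac{2N_1}\Lambda\le\frac{39N_1^2}{\gamma^2}.$$

Thus $\|\theta_{t+1}\|\le\sqrt{39}\,N_1/\gamma+N_1\le2\rho$, which closes the induction. At $t=T$, the same inequality gives the loss bound. Each mistake has $p_t\ge1/2$, so there are at most $2S_T\le39N_1/\gamma^2$ mistakes. ∎

## C Proof of Results in Section 4

**Proof of Lemma 1.** Let $q=y_t\Phi(w,x_t)$ and $H=\gamma^2/(90\Lambda)$. Two Taylor expansions give

$$y_t\Phi(\bar w,x_t)\ge-1+6\Lambda-\tfrac12HD^2,\qquad y_t\langle\nabla\Phi(w,x_t),w-\bar w\rangle\le q-y_t\Phi(\bar w,x_t)+2HD^2.$$

Since $\frac52HD^2=\Lambda\ge1$, the inner product in the lemma is at most $p(q-4\Lambda)$. With $p=1/(1+e^q)$,

$$pq+f(q)=-p\log p-(1-p)\log(1-p)\le p\log(e/p)\le\Lambda p+e^{-\Lambda}.$$

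Combining the two bounds proves the lemma. ∎

**Proof of Lemma 2.** Expanding gives

$$E_{t+1}-E_t=2\langle\theta_t,\Delta_t\rangle+\|\Delta_t\|^2+2b\langle\theta_t,\mathbf m_t-\mathbf m_{t-1}\rangle+2b\langle\Delta_t,\mathbf m_t\rangle.$$

Now use $b(\mathbf m_t-\mathbf m_{t-1})=z_t-\mathbf m_t$. ∎

**Proof of Lemma 3.** Call $s$ a *checkpoint* if $\lfloor S_s/\rho\rfloor>\lfloor S_{s-1}/\rho\rfloor$. There are at most $S_t/\rho$ checkpoints up to time $t$. Set $\bar A_0=0$. Let $\bar A_s=A_s$ at checkpoints, and $\bar A_s=\sqrt{\beta_2}\,\bar A_{s-1}$ otherwise.

Let $r$ be the last checkpoint strictly before $s$, or $0$ if there is none. Then $S_s-S_r\le\rho+1\le2\rho$. Hence every entry of $\mathbf v_s-\beta_2^{s-r}\mathbf v_r$ lies between $0$ and $B^2\min\{1,2(1-\beta_2)\rho\}$. Since $\sqrt x-\sqrt y\le\sqrt{x-y}$ for $x\ge y\ge0$,

$$0\preceq A_s-\sqrt{\beta_2}\,\bar A_{s-1}\preceq\alpha I.$$

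It follows that $0\preceq A_s-\bar A_s\preceq\alpha I$. Also, $\bar A_s-\bar A_{s-1}\preceq\alpha I$ at checkpoints, and $\bar A_s-\bar A_{s-1}\preceq0$ otherwise.

Since $\sum_s\|\Delta_s\|\le\sum_s\|\mathbf m_s\|\le S_t$, the part $A_s-\bar A_s$ contributes at most $4\alpha\rho S_t$. For the other part, use

$$-2\langle\theta_s,\bar A_s\Delta_s\rangle=\|\theta_s\|^2_{\bar A_s}-\|\theta_{s+1}\|^2_{\bar A_s}+\|\Delta_s\|^2_{\bar A_s}.$$

By summation by parts, the sum of these terms is at most

$$\sum_{s\le t}\langle\theta_s,(\bar A_s-\bar A_{s-1})\theta_s\rangle+\sum_{s\le t}\|\Delta_s\|^2_{\bar A_s}\le\frac{S_t}\rho\cdot4\rho^2\alpha+\sum_{s\le t}\|\Delta_s\|^2_{A_s}.$$

Adding the two contributions proves the lemma. ∎

## D Proof of Results in Section 5

Within a phase of length $\ell$, we number the rounds $s=1,\dots,\ell+K$. We write $\Delta_s$ for the increment of $\theta$, and $\mathbf m_0,\mathbf v_0$ for the moments inherited by the phase.

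**Lemma 6.** *We have $\ell/2\le\sum_sM_s\le\ell$ and $N_1\sum_sM_s^2\ge\ell\min\{\ell,N_1\}/12$. If $\delta(\ell)\ge1000\mu$, then*

$$\sum_s\frac{M_sP_s}{(1+P_s)(1+2P_s)}\ge5\mu\phi_\ell.\tag{7}$$

**Proof.** Each active round contributes at most $1$ to $\sum_sM_s$. It contributes at least $1-\beta_1^{\lceil N_1\rceil}\ge1/2$ within the first $\ell+\lceil N_1\rceil$ rounds, which all belong to the phase. There are at most $3\max\{\ell,N_1\}$ such rounds, so Cauchy–Schwarz gives the bound on $\sum_sM_s^2$.

For (7), omit the indices with $M_s=0$. Write $\delta=\delta(\ell)$ and $Q_s=P_s/\delta\in(0,1]$.

- For $s\le\ell$, the increments of $V_s$ are nonincreasing, so $Q_s\ge\sqrt{s/\ell}$. Also $M_s\le1$.
- For $s>\ell$, the condition $\beta_1\le\beta_2$ gives $M_s/Q_s\le M_\ell\,\beta_1^{(s-\ell)/2}$. Also $M_\ell\le\ell/N_1$.

Each range contributes at most $2\ell$ to $\sum_sM_s/Q_s$, so this sum is at most $4\ell$. Using $1+P_s\ge(1+\delta)Q_s$ and Cauchy–Schwarz,

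$$\phi_\ell\le\frac{4\ell}{1+\delta},\qquad\sum_sM_sQ_s\ge\frac{(\ell/2)^2}{4\ell}=\frac\ell{16}.$$

The left side of (7) is therefore at least

$$\frac{\delta\ell}{16(1+\delta)(1+2\delta)}\ge\frac{\delta\,\phi_\ell}{64(1+2\delta)}\ge5\mu\phi_\ell.\qquad∎$$

**Inherited moments.** Every phase is preceded by $K$ zeros. If the earlier inputs of coordinate $i$ are bounded by $Z$, then $|\mathbf m_{0,i}|\le\mu/(ZN_2)$ and $\mathbf v_{0,i}\le\mu/N_2$. Since $M_s\ge\beta_1^{s-1}/N_1$, $V_s\ge\beta_2^{s-1}/N_2$ and $N_1\le N_2$,

$$\beta_1^s|\mathbf m_{0,i}|\le\mu M_s,\qquad\beta_2^s\mathbf v_{0,i}\le\mu V_s.\tag{8}$$

**Proof of Lemma 4.** The first three coordinates evolve independently of the fourth, and their inputs are bounded by $3$. By (3) and (8),

$$0\le\Delta_{s,i}\le\frac{2(1+3\mu)M_s}{1+2P_s}\quad\text{if $i$ is raised},\qquad\frac{(1-2\mu)M_s}{1+P_s}\le-\Delta_{s,i}\le\frac{2M_s}{1+P_s}\quad\text{otherwise}.$$

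Since $\phi_\ell\le\omega$, a raised weight increases monotonically by at most $3\omega$. Any other weight decreases monotonically by at most $2\omega$.

If exactly one coordinate is raised, the sum of the three weights increases by at most

$$2\sum_s\frac{M_s}{1+P_s}\Big(5\mu-\frac{P_s}{1+2P_s}\Big).$$

This is always at most $10\mu\ell$. By (7), it is at most $0$ when $\ell=n$.

Let $G$ be $10\mu$ times the total length of the completed phases of length less than $n$. If $n=1$, then $G=0$. If $n\ge2$, then (6) shows that, up to the end of any phase of length $\ell$,

$$G\le10\mu\cdot10^6(1+n/N_1)\cdot2\ell\le\omega.$$

Order the three weights as $\theta_{(1)}\le\theta_{(2)}\le\theta_{(3)}$. We claim that at both ends of every phase,

$$\theta_{(1)}+\theta_{(2)}+\theta_{(3)}\le G,\qquad-7\omega\le\theta_{(1)},\qquad\theta_{(3)}\le G/3+3\omega.$$

This holds initially, and $G$ and $\omega$ never decrease. Suppose it holds at the start of a phase.

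- A weight that is not raised starts above $-5\omega$, so it ends above $-7\omega$.
- A raised weight is the minimum or is negative. It starts at most $G/3$, so it ends at most $G/3+3\omega$.
- If exactly one weight is raised, the sum grows by no more than $G$ does.
- If at least two are raised, all raised weights start at most $-5\omega$. The sum ends at most $-4\omega+G/3+3\omega\le G$.

This proves the claim. Monotonicity within a phase gives $|\theta_{t,i}|\le7\omega$ at all times.

Finally, let $n=1$. The only active round is the first one of the phase, and $\theta_{(1)}\le0$ there. If one coordinate is raised, then $o_t\le\mu\theta_{(1)}\le0$. If two are raised, then $o_t\le\theta_{(2)}-\theta_{(3)}\le0$. If three are raised, every term of $o_t$ is negative. ∎

**Proof of Lemma 5.** By Lemma 4, the first three weights have Euclidean norm at most $13\ell$. The fourth therefore starts with magnitude at least $87\ell$.

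As long as the fourth inputs in this phase are bounded by $1$, (3) and (8) show that the fourth weight has moved by at most $(1+\mu)^2\ell\le2\ell$. The next fourth input then has magnitude at most $50/85$. This proves the first claim by induction.

Now (3), (6) and (8) give, for all $s$ and $i$,

$$2M_s^2\le\|\mathbf m_s\|^2\le16M_s^2,\qquad|1-\psi_i(\mathbf v_{s,i})|\le5000\mu.$$

In particular, $\theta$ moves a total distance of at most $5\ell$. If it starts with norm above $300\ell$, we are done. Otherwise its norm stays at most $305\ell$.

In that case, Lemma 2 and $\langle\theta_s,z_s\rangle=0$ give

$$E_{s+1}-E_s\ge\frac{1+2b}2\|\mathbf m_s\|^2-2\cdot305\ell\cdot5000\mu\,\|\mathbf m_s\|\ge N_1M_s^2-1.22\cdot10^7\mu\ell M_s.$$

At both ends of the phase, $\|\mathbf m\|\le Z\beta_1^K\le\mu/N_1$. So $E$ differs from $\|\theta\|^2$ by at most $610\mu\ell$ at each end. Summing over $s$ and using Lemma 6,

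$$\|\theta'\|^2-\|\theta\|^2\ge\frac{\ell\min\{\ell,N_1\}}{12}-2\cdot10^7\mu\ell^2.$$

By (6), $\mu\ell\le10^{-9}\min\{\ell,N_1\}$. The right side is therefore at least $\ell\min\{\ell,N_1\}/24$. ∎

## E Proof of Theorem 3 and Example 1

**Proof of Theorem 3.** Take $\mu=10^{-10}$, $\lambda=\sigma_0/(4Z\epsilon\sqrt m)$ and $\psi_i(v)=1/(1+\lambda\sqrt v)$. The width condition says $\lambda^2(1-\beta_2)\ge1$. Hence Proposition 1 applies, including its last sentence.

Use $K+1$ groups of four input coordinates, numbered $0,\dots,K$. In group $r$, let $y_tx_t$ follow the sequence $z_t/(2Z)$ delayed by $r$ rounds, with zeros before it starts. Exactly one group is active in each round.

Since $\Psi(\cdot,0)$ vanishes identically, $W_tx_t=0$ implies that the output and the gradient in $\xi$ are both zero. The induction for (5) therefore applies to every group, with $\tilde a$ the sign vector in (2). It shows that $\xi_t=\xi_1$ and $W_tx_t=0$ for all $t$.

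For the margin, let $\bar u$ equal $(1,1,1,\frac\mu{2Z})/(3\sqrt{K+1})$ on every group. Define $w^*$ as in Section 5, with zero $\xi$-component. The margin is at least $\sigma_0\mu/(12Z\sqrt{K+1})$. ∎

**Proof of Example 1.** We repeat the case $n=1$ with different constants. Let $y_tx_t=(z_t/32,0)$ in active rounds and $y_tx_t=e_5$ otherwise. Separate the active rounds by $K=\lceil N_2\log(4096N_2)\rceil$ inactive ones. The induction for (5) holds with $u_i=e_i$ and $\lambda=1/(64\epsilon\sqrt m)$.

Put $\omega=1/(\lambda\sqrt{1-\beta_2})$, so that $\omega\le1/2$. As long as all inputs have norm at most $32$, an input $z_i$ moves weight $i$ by

$$\frac{\omega z_i}{\omega+\sqrt{z_i^2+\zeta}}\qquad\text{for some }\zeta\in[0,1/4].$$

For $|z_i|\ge1$, this has magnitude between $\omega/2$ and $\omega$.

Open with $32e_4$, which makes the fourth weight at least $64\omega/65$. Then follow the rule of Section 5, with raised input $4$ and threshold $-3\omega/2$. A single raise cannot increase the sum of the first three weights. The four cases in the proof of Lemma 4 show that this sum stays nonpositive and that each of these weights stays in $[-5\omega/2,\omega]$.

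As in that proof, it follows that $-30\omega\le o_t\le0$. So the fourth weight never decreases, and after the opening $0\le z_{t,4}\le30.5$ and $\|z_t\|\le32$. The unit vector $\bar u=\frac12(1,1,1,2^{-1/2},2^{-1/2})$ gives margin $1/32$. ∎

## F Proof of Theorem 4

Take $D$ and $\bar w$ from Lemma 1. Put $\theta_t=w_t-\bar w$ and $h_t=\eta/(\epsilon+\sqrt{v_t})$. We prove $\|\theta_t\|\le2D$ by induction, starting from $\|\theta_1\|=D$.

Suppose this holds up to some $t\le T$. Then $v_s\le1$ and $\eta/2\le h_s\le\eta/\epsilon$ for $s\le t$. Jensen's inequality and $\beta_1\le\beta_2$ give $\|\mathbf m_s\|^2\le\frac{1-\beta_1}{1-\beta_2}v_s$. Every step therefore has length at most $1-\beta_1$.

For $s\le t$, write $r=(1-\beta_1)(t-s)$ and $p_s=|f'(y_s\Phi(w_s,x_s))|$. Lemma 1 and $\|g_s\|\le p_s\le1$ give

$$\langle\theta_{t+1},g_s\rangle\le e^{-\Lambda}-F_s(w_s)+p_s(r+1-3\Lambda)\le e^{-\Lambda}-F_s(w_s)+e^{r/2-\Lambda}.$$

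The last step uses $\Lambda\ge1$ and $\max\{x,0\}\le e^{x/2}$ at $x=r-2\Lambda$.

Multiply by $(1-\beta_1)\beta_1^{t-s}$ and sum over $s$. Since $\beta_1^{t-s}e^{r/2}\le\beta_1^{(t-s)/2}$ and $(1-\beta_1)/(1-\sqrt{\beta_1})\le2$,

$$\langle\theta_{t+1},\mathbf m_t\rangle\le3e^{-\Lambda}-(1-\beta_1)F_t(w_t)=\frac\epsilon T-(1-\beta_1)F_t(w_t).$$

Using $\eta\le1$, we obtain

$$\|\theta_{t+1}\|^2-\|\theta_t\|^2\le2h_t\langle\theta_{t+1},\mathbf m_t\rangle\le\frac2T-\eta(1-\beta_1)F_t(w_t).$$

The same bound holds in every earlier round. Summing gives

$$\|\theta_{t+1}\|^2+\eta(1-\beta_1)\sum_{s\le t}F_s(w_s)\le D^2+2\le\frac{38\Lambda^2}{\gamma^2}\le4D^2.$$

This closes the induction, and $t=T$ gives the theorem. ∎
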